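# Active Experimentation for Treatment Effect Estimation: The Optimal Budget up to an Additive Term Independent of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials are paid for by the unit, so a study of heterogeneous treatment effects must decide how many units it needs. For a $d$-dimensional linear effect and $B$ adaptively chosen units, Gao et al. (2026) obtain the error rate $\sqrt{d/B}$ up to logarithms and a conditioning constant, with a lower bound for one population. We determine the minimax budget for every population, feature map, range of assignment probabilities and accuracy $\varepsilon$, up to an additive term that does not depend on $\varepsilon$. The budget is $v\sum_i(\sqrt{a_i}/\varepsilon-\gamma)^2$, where the $a_i$ come from a classical optimal design and $v,\gamma$ are explicit functions of the assignment constraint. A one-round trial needs at most $64vd$ further units. Unless the coefficients are known to be small, no adaptive trial saves more than $O(vd^2)$ units, even with unlimited confounded observational data. The order $d^2$ cannot be improved.

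## 1 Introduction

Personalized decisions rely on the conditional average treatment effect (CATE). Observational logs are large but may be confounded. Randomized controlled trials (RCTs) identify the effect, but each participant is costly. Active experimentation tries to reduce this cost by choosing whom to enrol and how to randomize, possibly in response to earlier outcomes.

Gao et al. (2026) analyze this problem for bounded outcomes and a CATE that is linear in $d$ features. Their optimality result (Corollary 4.10) combines an upper bound for well-conditioned designs (Corollary 4.6) with a lower bound for $d$ equally likely segments (Theorem 4.9). It leaves logarithms, a conditioning constant and the dependence on the assignment probabilities unresolved, and it gives no lower bound for other populations. We ask the following question: *for a given population and accuracy, how many units does the best trial need, and how many of them does adaptivity save?*

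Two lines of work give partial answers. Optimal design and active regression identify the leading term of the risk as the budget grows (Pukelsheim, 2006; Chaudhuri et al., 2015; Fontaine et al., 2021). Recent minimax theory for experiments goes past the leading term, but it treats a single average effect and non-adaptive designs (Sudijono et al., 2026; Hull, 2026).

In this paper we find the budget beyond its leading term, in every dimension and against all adaptive designs. The contributions are as follows.

**(i)** We construct a one-round design and an estimator with an explicit finite-sample guarantee. The guarantee has no logarithm and no conditioning assumption, and it extends to nonlinear effects (Theorem 4.1).

**(ii)** We prove a matching lower bound for every population. This determines both terms of the optimal budget that grow as $\varepsilon\to0$ (Theorem 4.3). For the hardest population, the remaining uncertainty is linear in $d$ (Corollary 4.4).

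**(iii)** We show that, when balanced assignment is allowed and the coefficients are unrestricted, the largest possible saving from adaptivity is $\Theta(d^2)$ units (Theorem 4.6).

Section 2 states the problem and Section 3 the procedure. Section 4 contains the guarantees, Section 5 gives examples, and Section 6 concludes. Related work is in Appendix A and proofs are in Appendix B.

## 2 Problem Formulation

**Notation.** A unit has covariates $X\sim\mathbb P_X$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. Put $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\tau=\mu_1-\mu_0$. The error of an estimate is $\mathcal R(\hat\tau)=\|\hat\tau-\tau\|_{L^2(\mathbb P_X)}$, the precision in estimation of heterogeneous effects (PEHE). The Euclidean norm is $|\cdot|$.

**Assumption 2.1 (Outcomes).** Units are independent, $Y=Y(T)$, and $Y(0),Y(1)\in[0,1]$. No model is imposed on the baseline $\mu_0$.

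**Assumption 2.2 (Linear effect).** We have $\tau=\langle\theta,\phi\rangle$ with $|\theta|\le S\in(0,\infty]$. The map $\phi:\mathcal X\to\mathbb R^d$ is known and bounded, and $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$ is invertible.

Let $\Phi$ be the support of the law of $\phi(X)$. After discarding a null set, $\phi(\mathcal X)\subseteq\Phi$.

**Assumption 2.3 (Two sources).** The pool is an unlimited i.i.d. sample from $\mathbb P_X$, and $\mathbb P_X$ is known. An independent observational log of any size is also available. It shares the conditional law of each $Y(t)$ given $X$, but its treatments may be arbitrarily confounded.

This is the regime addressed by the lower bound of Gao et al., which also allows unlimited pools and logs.

**Protocol.** A policy repeatedly selects an unused pool unit and a probability in $[f_{\min},f_{\max}]\subset(0,1)$. It treats the unit with that probability and observes the outcome. Each choice may depend on everything seen so far. A *one-round* policy makes all its choices before the trial starts.

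**Objective.** Let $N(\varepsilon)$ be the smallest budget for which some policy and estimator achieve $\mathbb E\mathcal R(\hat\tau)^2\le\varepsilon^2$ under every law satisfying Assumptions 2.1–2.3. Let $N_1(\varepsilon)$ be the same quantity for one-round policies.

**The benchmark.** Let $p_1$ be the point of $[f_{\min},f_{\max}]$ nearest to $1/2$, and let $p_0=1-p_1$. Define
$$v=\frac1{4p_0p_1}\ge1,\qquad \gamma=2\sqrt{p_0^3+p_1^3}\in[1,2).$$
Both equal $1$ when balanced assignment is allowed.

Let $M_\star$ minimize $\operatorname{tr}(\Sigma M^{-1})$ over the positive definite matrices in $\operatorname{conv}\{zz^\top:z\in\Phi\}$. This is the classical I-optimal information matrix. It exists and is unique, because the criterion is strictly convex and diverges at singular matrices. Let $a_1,\dots,a_d>0$ be the eigenvalues of $\Sigma M_\star^{-1}$, and set
$$N_\star(\varepsilon)=v\sum_{i=1}^d\Big(\frac{\sqrt{a_i}}{\varepsilon}-\gamma\Big)^2. \tag{1}$$

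## 3 Methodology

A bounded outcome can have maximal variance only when its mean is $1/2$. Hodges and Lehmann (1950) used this fact to shrink a binomial proportion so that the squared bias exactly offsets the fall in variance. We arrange the same cancellation for $d$ coefficients, two arms and an arbitrary baseline.

**Coordinates.** Fix a probability measure $\xi$ with bounded density with respect to $\mathbb P_X$, such that $M(\xi)=\int\phi\phi^\top d\xi$ is invertible. Choose an invertible linear transform $z(x)$ of $\phi(x)$ with
$$\int zz^\top d\xi=I,\qquad \mathbb E_{\mathbb P_X}[zz^\top]=\operatorname{diag}\big(a_i(\xi)\big).$$
The $a_i(\xi)$ are then the eigenvalues of $\Sigma M(\xi)^{-1}$. Put $G=\operatorname{diag}(\sqrt{a_i(\xi)}/\varepsilon)$. Units with $z=0$ are never enrolled, and all integrals against $\xi$ below exclude them.

**Enrolment score.** For $t\in\{0,1\}$ let $\gamma_t=4p_{1-t}^2/\gamma$. For $\lambda\ge48$ define the following functions of $x$:
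$$r=|Gz|^2-2\gamma\, z^\top Gz+(\lambda+16)|z|^2,\qquad r_t=|Gz|^2-2\gamma_t\, z^\top Gz+\lambda|z|^2 .$$

**Shrinkage.** The amount of shrinkage depends on the arm and on the covariates, through
$$k_t=\gamma_t\sqrt{r_t/r},\qquad w_t=4p_{1-t}\,r_t/r,\qquad b_t=(G-k_tI)z.$$

**Algorithm 1 (One-round trial with leave-one-out correction).**

1. Choose $\lambda$ so that $v\int r\,d\xi=B$.
2. By rejection sampling from the pool, enrol $B$ i.i.d. units from the law $(vr/B)\,d\xi$. Treat each independently with probability $p_1$.
3. For each unit put $\bar Y=(2T-1)(Y-\tfrac12)$ and $\iota=B/(v\,r\,p_T)$, and compute
$$A=\iota\, b_T\bar Y,\qquad F=\iota\, k_Tz\bar Y,\qquad H=\iota\,\frac{k_T}{w_T}\,b_Tz^\top .$$
4. With $\bar H=\mathbb EH$, return $\hat\tau=\langle\hat\beta,z\rangle$, where
$$G\hat\beta=\frac1B\sum_iA_i-\frac1{B(B-1)}\sum_{i\ne j}(H_i-\bar H)F_j. \tag{2}$$

The matrix $\bar H$ is known, since $H$ does not involve outcomes. The double sum in (2) has mean zero, and its purpose is to lower the variance by the amount of the squared bias.

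## 4 Theoretical Analysis

We give a finite-sample guarantee, then a matching lower bound, and finally the value of adaptivity. Numerical constants are not optimized.

### 4.1 Finite-sample error bounds

**Theorem 4.1 (Finite-sample risk).** Suppose Assumptions 2.1 and 2.3 hold and $\phi$ is as in Assumption 2.2. The effect $\tau$ need not be linear. Let $\tau_\xi$ be its $L^2(\xi)$ projection on the span of the features. If
$$B\ge v\sum_{i=1}^d\Big(\frac{\sqrt{a_i(\xi)}}{\varepsilon}-\gamma\Big)^2+63vd,$$
then $\lambda\ge48$ in Algorithm 1, and $\mathbb E\|\hat\tau-\tau_\xi\|^2_{L^2(\mathbb P_X)}\le\varepsilon^2$.

Under Assumption 2.2 we have $\tau_\xi=\tau$. The choice $\xi=\mathbb P_X$ gives $a_i(\xi)=1$, and Pythagoras' theorem then yields a bound valid for every population.

**Corollary 4.2 (PEHE bound without conditioning or realizability).** For $B\ge63vd$, Algorithm 1 with $\xi=\mathbb P_X$ and $1/\varepsilon=\gamma+\sqrt{B/(vd)-63}$ satisfies
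$$\mathbb E\mathcal R(\hat\tau)^2\le\min_{\theta\in\mathbb R^d}\mathcal R(\langle\theta,\phi\rangle)^2+\Big(\gamma+\sqrt{\tfrac{B}{vd}-63}\Big)^{-2}.$$

The assignment constraint therefore enters the leading PEHE term only through $\sqrt v$. In particular, the factor $1/(f_{\min}(1-f_{\max}))$ in the main-text statement of Theorem 4.9 of Gao et al. cannot hold: take $f_{\max}=1/2$ and let $f_{\min}\to0$. The version in their appendix omits this factor.

### 4.2 Minimax lower bound and optimality

The remainder involves two quantities. The first is
$$\rho=\min\{1/4,\ S/S_0\},\qquad S_0=\max\big\{|\theta|:\ \sup\nolimits_{z\in\Phi}|\langle\theta,z\rangle|\le1\big\}.$$
Bounded outcomes already force $|\theta|\le S_0$. Thus $\rho=1/4$ unless the norm constraint is a substantial further restriction. Some dependence on $S$ is unavoidable, since no trial is needed when $S$ is tiny.

For the second, take any decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_m$ with $\Phi\subseteq\bigcup_jE_j$, and put $D=\sum_j(\dim E_j)^2$. One may always take $D=d^2$. For a population of $d$ segments one may take $D=d$.

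**Theorem 4.3 (Optimal budget).** Under Assumptions 2.1–2.3, for every $\varepsilon>0$,
$$N_\star(\varepsilon)-\frac{56\,vD}{\rho^2}\ \le\ N(\varepsilon)\ \le\ N_1(\varepsilon)\ \le\ N_\star(\varepsilon)+64\,vd .$$

The gap between the two sides does not grow as $\varepsilon\to0$. When $S\ge S_0/4$ it is at most $960vd^2$, whatever the population. The lower bound covers policies that adapt the units and the assignment probabilities jointly after every outcome.

**Corollary 4.4 (Hardest population).** Every population has $N_1(\varepsilon)\le vd(1/\varepsilon-\gamma)^2+64vd$. If $\phi(X)$ is uniform on the standard basis and $S\ge\sqrt d/4$, then
$$N(\varepsilon)\ge vd(1/\varepsilon-\gamma)^2-896\,vd .$$

So the instance of Gao et al. is the hardest of all, up to $O(vd)$ units, at every accuracy.

**Corollary 4.5 (Second-order minimax risk).** Fix $\mathbb P_X$, $\phi$, $S$ and $[f_{\min},f_{\max}]$. Put $\mathcal I=\sum_ia_i$ and $\mathcal J=\sum_i\sqrt{a_i}$. As $B\to\infty$, the minimax value of $\mathbb E\mathcal R^2$ over all policies with budget $B$ and all estimators is
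$$\frac{v\,\mathcal I}{B}-2\gamma\,\mathcal J\sqrt{\mathcal I}\,\Big(\frac vB\Big)^{3/2}+O(B^{-2}).$$

### 4.3 The value of adaptivity

The term $d^2$ in Theorem 4.3 reflects a real saving that adaptive policies can achieve.

**Theorem 4.6 (Adaptivity can save order $d^2$ units).** Let $\phi(X)$ be uniform on the unit sphere, $S\ge1$, $1/2\in[f_{\min},f_{\max}]$ and $\varepsilon=1/(8d+5)$. For all sufficiently large $d$,
$$N_1(\varepsilon)\ge N_\star(\varepsilon)-19d-16,\qquad N(\varepsilon)\le N_\star(\varepsilon)-0.13\,d^2 .$$
Two rounds suffice for the second bound.

Suppose balanced assignment is allowed, $S=\infty$ and $d$ is large. Theorems 4.3 and 4.6 then show that the supremum of $N_1-N$ over populations and accuracies lies between $d^2/8$ and $960d^2$.

## 5 Examples

**No covariates.** For $\phi\equiv1$ and $v=1$, formula (1) is $(1/\varepsilon-1)^2$. This inverts the exact risk $(1+\sqrt B)^{-2}$ of Hodges and Lehmann (1950), which Sudijono et al. (2026, Theorem 5.1) obtain for trials on a superpopulation.

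**Unequal segments.** Suppose $\phi(X)$ equals the $j$th basis vector with probability $P_j$. Then $M_\star\propto\operatorname{diag}(\sqrt{P_j})$ and $a_j=\sqrt{P_j}\sum_l\sqrt{P_l}$. For $S\ge\sqrt d/4$, formula (1) is accurate to $O(vd)$ units, however small the masses are. Its leading coefficient $v(\sum_j\sqrt{P_j})^2$ can stay bounded as $d$ grows.

**A costly treatment.** If $f_{\max}=0.1$, then $v=25/9$ and $\gamma^2=2.92$. The constraint multiplies the leading term by $v$ and the negative second term by $v\gamma$.

## 6 Conclusion

The minimax budget for a linear CATE is given by (1), up to an additive term independent of the accuracy. A single round attains it, and with unrestricted coefficients adaptivity saves at most $O(vd^2)$ units.

The results concern mean squared PEHE, a known covariate law and an unlimited pool. The upper bound is for Algorithm 1 and makes no claim about the acquisition score of Gao et al. An equally precise formula for a pool that can be exhausted remains open.

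## Appendix A. Related Work

**(i) Budgeted trials and active regression.** Addanki et al. (2022) select trial units by leverage. Kato et al. (2024) optimize covariates and assignment probabilities for asymptotic efficiency of the average effect. Chen and Price (2019) remove logarithms from active regression, up to constant factors. Chaudhuri et al. (2015) and Fontaine et al. (2021) approach the optimal-design value when the variances must be learned. The leading term of (1) is the one this theory predicts. Our contribution is the second term and a remainder that is uniform over populations and accuracies. Maiti et al. (2026) compare adaptive and non-adaptive designs for best-arm identification.

**(ii) Minimax theory beyond the first order.** The closest work is Sudijono et al. (2026). They give a second-order expansion for the sample average effect and the exact superpopulation risk without covariates. Hull (2026) and Aronow and Lopatto (2026) solve related finite-population problems. Comparing procedures by a difference of sample sizes goes back to Hodges and Lehmann (1970).

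**(iii) Techniques.** The correction in (2) is in the spirit of higher-order influence functions (Robins et al., 2008) and leave-one-out adjustment (Wu and Gagnon-Bartsch, 2018). The lower bound uses the van Trees inequality with a parameter-dependent matrix (Gill and Levit, 1995), a ground-state prior (Levit, 1981; Bickel, 1981), and the equivalence theorem of optimal design. Its new ingredient is the triangular matrix of Lemma B.3, which keeps the remainder free of the ratios $a_i/a_j$. Aligning a second round with a first-round estimate, as in Theorem 4.6, is familiar from qubit estimation (Gill and Massar, 2000).

| Work | Target | Designs compared | Precision |
|---|---|---|---|
| Gao et al. (2026) | Linear CATE | Adaptive | Rate, up to logarithms and conditioning |
| Sudijono et al. (2026) | One average effect | Non-adaptive | Second order or exact |
| This paper | Linear CATE, every population | Adaptive | Budget, up to an additive term free of $\varepsilon$ |

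## Appendix B. Theoretical Analysis

### B.1 Finite-sample error bounds

The definitions give
$$\sum_tp_{1-t}\gamma_t=\gamma,\qquad \sum_t\frac{\gamma_t^2}{4p_{1-t}}=1,\qquad 0<\gamma_t\le2. \tag{3}$$

**Lemma B.1 (Pointwise relations).** If $\lambda\ge48$ and $z\ne0$, then $r$ and $r_t$ are positive, and
$$\sum_t\frac{k_t^2}{w_t}=1,\qquad \frac14\sum_tw_t=1-\frac{16|z|^2}{r},\qquad \frac{|b_t|^2}{v\,r\,p_t}\le w_t .$$

*Proof.* Write $\ell=|Gz|$, $e=|z|$ and $g=z^\top Gz\in[0,\ell e]$. Since $2\gamma g\le4\ell e\le\frac14(\ell^2+64e^2)$, we have
$$r\ge\tfrac34\big(\ell^2+(\lambda+16)e^2\big)\ge\tfrac34(\ell^2+64e^2).$$
Also $(\ell-2e)^2+44e^2\le r_t\le\ell^2+\lambda e^2\le\frac43r$. This proves positivity and gives $k_t^2\le16/3$. The two identities follow from (3), which implies $r=\sum_tp_{1-t}r_t+16e^2$.

Because $vrp_tw_t=r_t$, the last claim says $|b_t|^2\le r_t$. Expanding,
$$|b_t|^2=r_t-\lambda e^2+2(\gamma_t-k_t)g+k_t^2e^2 .$$
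Now $\gamma_t-k_t\le2(r-r_t)_+/r$, and $r-r_t=2(\gamma_t-\gamma)g+16e^2\le2\ell e+16e^2$. Hence
$$2(\gamma_t-k_t)g\le\frac{8\ell^2+64\ell e}{r}\,e^2\le\frac{12(\ell^2+64e^2)}{r}\,e^2\le16e^2 .$$
The claim follows from $16+16/3<\lambda$. ∎

**Proof of Theorem 4.1.** We have $\int r\,d\xi=\sum_i(G_{ii}-\gamma)^2+(\lambda+16-\gamma^2)d$. The hypothesis on $B$ therefore gives $\lambda\ge47+\gamma^2\ge48$.

**Step 1: bias.** For any integrable $f_0,f_1$,
$$\mathbb E[\iota f_T(X,Y)]=\sum_t\int\mathbb E[f_t(x,Y(t))\mid X=x]\,d\xi(x). \tag{4}$$
Let $m_t=(2t-1)(\mu_t-\frac12)$, so that $m_0+m_1=\tau$. Let $\beta=\int z\tau\,d\xi$, so that $\tau_\xi=\langle\beta,z\rangle$. Then
$$\|\hat\tau-\tau_\xi\|^2_{L^2(\mathbb P_X)}=\varepsilon^2|G(\hat\beta-\beta)|^2 .$$
By (4),
$$\Delta:=\mathbb EF=\sum_t\int k_tm_tz\,d\xi,\qquad \mathbb EA=G\beta-\Delta .$$
Put $K_{ij}=(H_i-\bar H)(F_j-\Delta)$. Then (2) becomes
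$$G\hat\beta=\frac1B\sum_i\big[A_i-(H_i-\bar H)\Delta\big]-\frac1{B(B-1)}\sum_{i\ne j}K_{ij}. \tag{5}$$
Each $K_{ij}$ has conditional mean zero given either one of its two units. So the two sums are uncorrelated, and the bias is $-\Delta$.

**Step 2: the single sum.** Let $h_t=k_t\langle z,\Delta\rangle/w_t$ and $\delta=\int|z|^2r^{-1}d\xi$. Then $A-H\Delta=\iota\, b_T(\bar Y-h_T)$. By (4), Lemma B.1 and $\bar Y^2\le\frac14$, the total variance of the first term of (5) is at most
$$\frac1B\mathbb E|A-H\Delta|^2\le\sum_t\int w_t\Big(\frac14-2m_th_t+h_t^2\Big)d\xi\le(1-16\delta)-2|\Delta|^2+|\Delta|^2 .$$

**Step 3: the double sum.** For a fixed vector $u$, (4) and Lemma B.1 give
$$\mathbb E|Hu|^2\le B\int\langle z,u\rangle^2\sum_t\frac{k_t^2}{w_t}\,d\xi=B|u|^2 .$$
Since $\sum_tp_{1-t}k_t^2\le4\sum_tp_{1-t}r_t/r\le4$, we also have
$$\mathbb E|F|^2\le B\int\frac{|z|^2}{r}\sum_tp_{1-t}k_t^2\,d\xi\le4B\delta .$$
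By independence, $\mathbb E|K_{12}|^2\le4B^2\delta$. The terms $K_{ij}$ and $K_{i'j'}$ are orthogonal unless $\{i,j\}=\{i',j'\}$. The last term of (5) therefore has second moment at most $8B\delta/(B-1)\le16\delta$.

Adding the three contributions,
$$\mathbb E|G(\hat\beta-\beta)|^2\le|\Delta|^2+(1-16\delta-|\Delta|^2)+16\delta=1.\qquad∎$$

### B.2 Minimax lower bound and optimality

**A hard instance family.** Given a linear $\tau$, take binary potential outcomes with means
$$\mu_1=\tfrac12+p_0\tau,\qquad\mu_0=\tfrac12-p_1\tau .$$
We use only effects for which both means lie in $[\frac14,\frac34]$.

In the log, fix any covariate law and let the treatment be a fair coin. Given $X=x$ and treatment $t$, draw $Y(t)\sim\mathrm{Bern}(\frac12)$ and $Y(1-t)\sim\mathrm{Bern}(2\mu_{1-t}(x)-\frac12)$. Each potential outcome then has the required mean given $X$, and the law of the observed log does not depend on $\tau$.

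A trial unit with effect $\tau$ and assignment probability $p'$ has Fisher information about $\tau$ equal to
$$p'\frac{4p_0^2}{1-4p_0^2\tau^2}+(1-p')\frac{4p_1^2}{1-4p_1^2\tau^2}.$$
If $p_1<\frac12$, this increases with $p'$, and $p_1=f_{\max}$. If $p_1>\frac12$, it decreases, and $p_1=f_{\min}$. If $p_1=\frac12$, it is constant. In all cases it is at most
$$\mathsf i(\tau)=\frac1v\sum_t\frac{p_t}{1-4p_t^2\tau^2}.$$
Using $(1-x)^{-1}\le1+x+\frac43x^2$ on $[0,\frac14]$, we get
$$v\,\mathsf i(\tau)\le1+\gamma^2\tau^2+22\tau^4\qquad(|\tau|\le\tfrac14). \tag{6}$$

Lemmas B.2 and B.4 concern a subfamily indexed by $u\in\mathbb R^k$. On a set $\mathcal X'$ we have $\tau(x)=\langle u,y(x)\rangle$ with $|y(x)|\le1$. Outside $\mathcal X'$, $\tau$ does not depend on $u$. The enrolled covariates are $X_1,X_2,\dots$, and $N'$ is the number of them in $\mathcal X'$.

**Lemma B.2 (Van Trees identity under adaptive sampling).** Let $u$ have a $C^1$ density $\varpi$ that is positive on an open ball and zero outside it. Assume $\zeta=\nabla\log\varpi(u)$ is square integrable. Let $C(u)$ be a polynomial $k\times k$ matrix, and put $q_i=\sum_j\partial_jC_{ij}$. For every policy there is a random vector $V$ such that every square-integrable estimator $\hat u$ satisfies $\mathbb E[(\hat u_i-u_i)V_i]=\mathbb EC_{ii}$, and
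$$\mathbb E|V|^2\le\mathbb E|q+C\zeta|^2+\mathbb E\sum_{n:X_n\in\mathcal X'}\mathsf i(\tau(X_n))\,|Cy(X_n)|^2 .$$

*Proof.* Condition on the pool covariates, the log and all auxiliary randomness. These are independent of $u$. The sequence of trial treatments and outcomes then takes finitely many values. Its likelihood $L_u$ is a product of assignment probabilities, which are free of $u$, and positive affine functions of $u$. Define
$$V_i=\frac{\sum_j\partial_j(C_{ij}\varpi L_u)}{\varpi L_u},\qquad\text{so that}\qquad V=q+C\zeta+C\nabla\log L_u .$$
Integration by parts gives the first claim.

Given $u$, the score $\nabla\log L_u$ is a sum of martingale differences. The $n$th difference vanishes if $X_n\notin\mathcal X'$. Otherwise it is $y(X_n)$ times a scalar with conditional variance at most $\mathsf i(\tau(X_n))$. Orthogonality gives the second claim. ∎

An adaptive policy can favour units with large $|\tau|$, which are more informative. The next matrix cancels this advantage for all units at once. Let $\alpha_{ij}$ equal $1$, $\frac12$ or $0$ according as $i<j$, $i=j$ or $i>j$. Put
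$$U_{ij}=\alpha_{ij}u_iu_j,\qquad C=I-\gamma^2U-96\,U^\top U .$$

**Lemma B.3 (Triangular correction).** For $|u|\le\frac14$:

(a) $\|C\|_{\rm op}\le1$, and $\mathsf i(\langle u,y\rangle)\,|Cy|^2\le1/v$ whenever $|y|\le1$.

(b) $C_{ii}\ge1-\frac12\gamma^2u_i^2-96u_i^2\sum_{j\le i}u_j^2$.

(c) $|q|^2\le43k^2$ and $|(C^\top q)_j|\le43k|u_j|$.

*Proof.* Since $U+U^\top=uu^\top$, the number $\tau=\langle u,y\rangle$ satisfies $\tau^2=2\langle y,Uy\rangle$. Also $\|U\|_{\rm op}\le|u|^2\le\frac1{16}$, so $\|\gamma^2I+96U^\top\|_{\rm op}\le10$. For every $y$, therefore,
$$|Cy|^2=|y|^2-\gamma^2\tau^2-192|Uy|^2+|(\gamma^2I+96U^\top)Uy|^2\le|y|^2-\gamma^2\tau^2-92|Uy|^2 .$$
If $|y|\le1$, then $\tau^4\le4|Uy|^2$, so $|Cy|^2\le1-\gamma^2\tau^2-22\tau^4$. Together with (6), this proves (a).

Next, $C_{ij}=\mathbf 1\{i=j\}-u_iu_jc_{ij}$, where
$$c_{ij}=\gamma^2\alpha_{ij}+96\sum_l\alpha_{li}\alpha_{lj}u_l^2\in[0,10].$$
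Taking $j=i$ gives (b). Since $0\le u_j\partial_jc_{ij}\le96u_j^2$,
$$|q_i|\le\big(10(k+1)+6\big)|u_i|\le26k|u_i| .$$
Hence $|q|^2\le26^2k^2/16$ and $|(C^\top q)_j|\le26k|u_j|(1+10|u|^2)$, which gives (c). ∎

**Lemma B.4 (Lower bound for one block).** Let $s_1,\dots,s_k>0$ and $0<\rho\le\frac14$. There is a prior on $\{|u|\le\rho\}$, depending only on $\gamma$, $\rho$ and the $s_i$, under which every policy and estimator satisfy
$$\mathbb E\sum_is_i^4(\hat u_i-u_i)^2+\frac{\mathbb EN'}{v}\ge\sum_i(2s_i^2-2\gamma s_i)-\frac{55k^2}{\rho^2}.$$

*Proof.* We may assume that $\hat u$ is square integrable and, after relabelling, that $s_1\ge\dots\ge s_k$.

**Step 1: the prior.** Put $\omega_i=\gamma s_i$ and
$$\varpi(u)\propto(1-|u|^2/\rho^2)_+^3\exp\Big(-\frac12\sum_i\omega_iu_i^2\Big).$$
Then $\zeta_i=-\omega_iu_i-\chi_i$, where $\chi=6u/(\rho^2-|u|^2)$. We have $u_i\zeta_i\le0$, and integration by parts gives $\mathbb E[u_i\zeta_i]=-1$. Consequently
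$$\mathbb E|u_i\zeta_i|=1,\qquad \mathbb E|\zeta|^2+\sum_i\omega_i^2\,\mathbb Eu_i^2=2\sum_i\omega_i+\mathbb E|\chi|^2. \tag{7}$$

Under the density proportional to $(1-|u|^2/\rho^2)_+^m$ with $m>1$, the variable $|u|^2/\rho^2$ is $\mathrm{Beta}(k/2,m+1)$. A beta integral shows that the mean squared norm of the score of this density is
$$\frac{k(k+2m)\,m}{\rho^2(m-1)}. \tag{8}$$
Our Gaussian factor reweights the law of $|u|$ by a decreasing function, while $|\chi|$ increases with $|u|$. So (8) with $m=3$ gives $\mathbb E|\chi|^2\le10.5\,k^2/\rho^2$.

Similarly, given the other coordinates, $u_i$ has the $N(0,1/\omega_i)$ density reweighted by a nonincreasing function of $|u_i|$. Hence $\mathbb Eu_i^4\le3/\omega_i^2$. By Cauchy–Schwarz and the ordering of the $s_i$,
$$s_i^2\,\mathbb E[u_i^2u_j^2]\le\frac{3s_i}{\gamma^2s_j}\le3\qquad(j\le i). \tag{9}$$

**Step 2: the information bound.** Apply Lemma B.2 with the matrix of Lemma B.3. Parts (a) and (c), together with (7), give
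$$\mathbb E|V|^2\le\mathbb E|\zeta|^2+86k^2+43k^2+\mathbb EN'/v .$$
The inequality $a^2+b^2\ge2ab$, part (b) and (9) give
$$\mathbb E\sum_is_i^4(\hat u_i-u_i)^2+\mathbb E|V|^2\ge2\sum_is_i^2\,\mathbb EC_{ii}\ge2\sum_is_i^2-\sum_i\omega_i^2\,\mathbb Eu_i^2-576k^2 .$$
Combine these two displays using (7). The remainder is at most $705k^2+10.5k^2/\rho^2$. Since $\rho^{-2}\ge16$, this is at most $55k^2/\rho^2$. ∎

**Proof of Theorem 4.3.**

**Step 1: upper bound.** The matrix $M_\star$ is a finite convex combination of matrices $zz^\top$ with $z\in\Phi$. Replace each such $z$ by $\mathbb P_X$ conditioned on $\phi(X)$ lying in a small neighbourhood of $z$. The resulting mixture $\xi$ has bounded density, and $M(\xi)$ is as close to $M_\star$ as we wish. By continuity, Theorem 4.1 applies to every integer $B>N_\star+63vd$. Since $vd\ge1$, the upper bound follows.

**Step 2: coordinates for the lower bound.** In a basis adapted to the spaces $E_j$, both $\Sigma$ and $M_\star$ are block diagonal. Change coordinates within each block so that $M_\star=I$ and $\Sigma=\operatorname{diag}(a_i)$. Write $z(x)$ and $\beta$ for the features and coefficients in these coordinates, and let $\mathcal I=\sum_ia_i$.

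At the minimizer $M_\star$, the derivative of $\operatorname{tr}(\Sigma M^{-1})$ in the direction $zz^\top-M_\star$ is nonnegative. This says that $\sum_ia_iz_i(x)^2\le\mathcal I$ for all $x$. Set
$$y_i=z_i\sqrt{a_i/\mathcal I},\qquad u_i=\beta_i\sqrt{\mathcal I/a_i},\qquad s_i=\sqrt{a_i}/\varepsilon .$$
Then $\tau=\langle u,y\rangle$, $|y|\le1$, and each $y(x)$ is supported on one block.

**Step 3: conclusion.** Give the blocks of $u$ independent priors from Lemma B.4. Then $|\tau|\le\rho$ everywhere, so $|\theta|\le\rho S_0\le S$ and the hard family is admissible.

Suppose a procedure with budget $B$ has worst-case risk at most $\varepsilon^2$. Projecting $\hat\tau$ on the span of the features in $L^2(\mathbb P_X)$ does not increase its error. We may therefore write $\hat\tau=\langle\hat u,y\rangle$, and then
$$\mathbb E\sum_is_i^4(\hat u_i-u_i)^2=\frac{\mathcal I}{\varepsilon^4}\,\mathbb E\mathcal R(\hat\tau)^2\le\sum_is_i^2 .$$
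Apply Lemma B.4 to each block, conditionally on the other blocks, with $\mathcal X'=\{x:\phi(x)\in E_j\setminus\{0\}\}$. These sets are disjoint, so the counts $N'$ sum to at most $B$. Summing over blocks,
$$\frac Bv\ge\sum_i(s_i^2-2\gamma s_i)-\frac{55D}{\rho^2}=\frac{N_\star}{v}-\gamma^2d-\frac{55D}{\rho^2}.$$
Finally, $\gamma^2d\le4D\le D/\rho^2$. ∎

**Proof of Corollary 4.4.** The upper bound is Theorem 4.1 with $\xi=\mathbb P_X$. For equally likely segments, $M_\star=\Sigma=I/d$, $S_0=\sqrt d$ and $D=d$. Theorem 4.3 with $\rho=\frac14$ gives the lower bound. ∎

**Proof of Corollary 4.5.** Let $\varepsilon_B^2$ be the minimax risk. By Theorem 4.3, $\varepsilon_B$ is positive and tends to zero. We have $N(\varepsilon)\le B$ for $\varepsilon>\varepsilon_B$, and $N(\varepsilon)>B$ for $\varepsilon<\varepsilon_B$. Theorem 4.3 and the continuity of $N_\star$ give
$$\mathcal I\varepsilon_B^{-2}-2\gamma\mathcal J\varepsilon_B^{-1}=B/v+O(1).$$
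Hence $\varepsilon_B^{-1}=\sqrt{B/(v\mathcal I)}+\gamma\mathcal J/\mathcal I+O(B^{-1/2})$. Raising this to the power $-2$ gives the expansion. ∎

### B.3 The value of adaptivity

**Proof of Theorem 4.6.** Here $v=\gamma=1$ and $\Sigma=M_\star=I/d$. With $s=8d+5$ we have $N_\star=d(s-1)^2$. The accuracy requirement is $\mathbb E|\hat\theta-\theta|^2\le d/s^2$.

**Step 1: one round.** Use the hard family with $u=\theta$ and prior density proportional to $(1-4|\theta|^2)_+^m$, where $m=d/2+1$. Both outcome means lie in $[\frac14,\frac34]$, and $\mathsf i(\tau)=1/(1-\tau^2)$. By (8) with radius $\frac12$,
$$\mathbb E|\zeta|^2=8(d+1)(d+2)=ds+19d+16 .$$
For a fixed unit vector $y$, the variable $W=2\langle\theta,y\rangle$ has density proportional to $(1-w^2)^{d+1/2}$ on $(-1,1)$. So $\mathbb E[W^2/(1-W^2)]=1/(2d+1)$, and
$$\mathbb E\,\mathsf i(\langle\theta,y\rangle)\le1+\frac1{4(2d+1)}=\frac s{s-1}.$$
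In one round, the enrolled features are independent of $\theta$. Lemma B.2 with $C=I$ and Cauchy–Schwarz give
$$d^2\le\frac d{s^2}\Big(\frac{Bs}{s-1}+ds+19d+16\Big).$$
Thus $B\ge d(s-1)^2-19d-16$.

**Step 2: a two-round design.** To *query* a unit vector $y$, enrol a unit from a small spherical cap centred at $y$ and treat it with probability $\frac12$. The mean feature on the cap is $cy$, and we choose the cap so that $c^{-2}\le1+d^{-2}$. The response $(2T-1)(2Y-1)/c$ has mean $\langle\theta,y\rangle$ and second moment at most $1+d^{-2}$.

Let $h=1/16$ and $n\ge d^2$. In round one, query each standard basis vector $n$ times. The averages form an unbiased estimate $\tilde\theta$ with
$$n\,\mathbb E|\tilde\theta-\theta|^2\le d(1+d^{-2})-|\theta|^2 .$$
In round two, choose an orthonormal basis $y_1,\dots,y_d$ with $\tilde\theta\in\operatorname{span}(y_1)$. Query $y_1$ only $\lceil n/(1+h)\rceil$ times, and each other vector $n$ times. Given round one, the resulting estimate $\check\theta$ is unbiased, and
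$$n\,\mathbb E\big[|\check\theta-\theta|^2\mid\text{round one}\big]\le(d+h)(1+d^{-2})-|\theta|^2-h\langle\theta,y_1\rangle^2 .$$
Moreover $\langle\theta,y_1\rangle^2\ge|\theta|^2-|\tilde\theta-\theta|^2$. The errors of the two rounds are uncorrelated, so $\bar\theta=(\tilde\theta+\check\theta)/2$ satisfies
$$2n\,\mathbb E|\bar\theta-\theta|^2\le d+\frac h2+\frac2d-\Big(1+\frac h2\Big)|\theta|^2 .$$

**Step 3: shrinkage and cost.** Let $\eta=\sqrt{1+h/2}$ and $\hat\theta=\bar\theta\sqrt{2n}/(\sqrt{2n}+\eta)$. The squared bias cancels the term in $|\theta|^2$, leaving
$$\mathbb E|\hat\theta-\theta|^2\le\frac{d+h/2+2/d}{(\sqrt{2n}+\eta)^2}.$$
The smallest $n$ for which this is at most $d/s^2$ satisfies $\sqrt{2n}=s+2h-\eta+O(1/d)$. In particular, $n=32d^2+O(d)\ge d^2$ for large $d$. The number of enrolled units is at most
$$2nd-\frac{nh}{1+h}+1=d(s-1)^2-\Big(16(\eta-1)-\frac{32h^2}{1+h}\Big)d^2+O(d).$$
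The coefficient in parentheses equals $\sqrt{264}-16-\frac2{17}$, which exceeds $0.1304$. This proves the second bound for all large $d$. ∎
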